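\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[hmargin=2.2cm,vmargin=2.8cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{aCON}{Assumption (CON)}
\newtheorem*{aGA}{Assumption (G\AA)}
\newtheorem*{aREG}{Assumption (REG)}
\newtheorem*{aNNI}{Assumption (NNI)}
\newtheorem*{aEXP}{Assumption (EXP)}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\D}{\mathcal D}
\newcommand{\bx}{\mathbf x}
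\newcommand{\bb}{\mathbf b}
\newcommand{\sL}{\mathsf L}
\newcommand{\sF}{\mathsf F}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\ue}{\mathrm e}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}

\title[Deep gradient flow methods for degenerate PDEs]{Deep gradient flow methods for Heston-type PDE\MakeLowercase{s}: divergence under full training and convergence under early stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Deep gradient flow methods (DGFMs) are used to price options in stochastic volatility models. The PDEs of these models are degenerate, whereas the convergence theory of DGFMs assumes uniform ellipticity. We show that in the degenerate case accurate training can destroy convergence. Consider a European put, a correlation in $(-1,1)$, the usual implicit-explicit splitting, and an exponentially weighted loss on the whole state space. If every time step is trained to optimality, then the energy norm of the output grows at least exponentially with the number of time steps in the Heston model with Feller ratio larger than $2$. It grows faster than any exponential in every lifted Heston model with at least two factors.

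We then prove that early stopping restores convergence. For shallow, warm-started networks trained by gradient flow, in the wide network limit, the error tends to zero as the time step $h\to0$ and the training time per step $\tau\to\infty$, provided that $h\tau$ stays bounded. This holds for linear PDEs that satisfy a degenerate G\aa rding inequality and have a dense set of regular solutions. We verify both properties for the two models, with a suitable weight. For smooth bounded coefficients on $\R^d$ we find the optimal exponent in this CFL condition. A first-order term added to the loss removes the condition.
\end{abstract}

\maketitle

\section{Introduction}

Neural networks are now a standard tool for partial differential equations (PDEs) whose dimension rules out grids. Residual methods, such as the Deep Galerkin Method of Sirignano and Spiliopoulos \cite{SS}, train one network on the whole space-time domain. Deep gradient flow methods (DGFMs) discretize time and minimize an energy at each step; see E and Yu \cite{EY} for the stationary case, Georgoulis, Loulakis and Tsiourvas \cite{GLT}, and Park, Kim, Son and Hwang \cite{PKSH}. Option pricing is one of their main applications. Papapantoleon and Rou \cite{PR} use them for the Heston model \cite{Hes} and for the lifted Heston model of Abi Jaber \cite{AJ}, a high-dimensional Markovian approximation of rough volatility.

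Let us consider the pricing equation
\begin{equation}\label{eq:PDE}
u_t-\operatorname{tr}(A\,\nabla^2u)-\mathbf m\cdot\nabla u+ru=0\quad\text{on }(0,T]\times D,\qquad u(0)=u_0,
\end{equation}
where $D\subseteq\R^d$ is open, $r\ge0$, and the matrix $A(\bx)$ is positive semi-definite. A DGFM splits the operator into a symmetric part, which is treated implicitly, and a first-order remainder, which is treated explicitly. Each of the $K=T/h$ time steps is then a minimization problem, on which a network with $n$ neurons is trained for a time $\tau$.

Liu, Papapantoleon and Rou \cite{LPR} decompose the generalization error into a quadrature, a time-stepping, an approximation and a training error. They show that the last two vanish as $n\to\infty$ and $\tau\to\infty$, and they bound the time-stepping error using Akrivis, Crouzeix and Makridakis \cite{ACM}. Their hypotheses include a G\aa rding inequality in $H^1$. The Heston model is among their motivating examples, but it does not satisfy this inequality, because $A$ vanishes at zero variance. In the lifted Heston model, $A$ has rank two in every dimension.

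Other results on time-stepping with neural networks do not cover these models either. Zheng, Wang and Yang \cite{ZWY} propagate training errors for gradient flows of strongly convex energies. Zhang, Chen, Vanden-Eijnden and Peherstorfer \cite{ZCVP} and Feischl, Lasser, Lubich and Nick \cite{FLLN} bound the error in terms of the residuals produced by the computation. The latter work already ties the step size to a regularization parameter. Kuvakin, Lehner, Luo and Yang \cite{KLLY} propose a method to control high-frequency instabilities for ill-posed equations. Explicit advection is well known to be unstable when diffusion is too weak, see Ascher, Ruuth and Wetton \cite{ARW}. A vanilla payoff, however, varies only in a direction in which there is diffusion. To our knowledge, it has been open whether DGFMs converge for such a payoff in either model.

The aim of this article is to answer this question. The answer depends on the training time.
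\begin{itemize}
\item \emph{Full training diverges} (Theorem \ref{thm:div}). Take a European put and an exponentially weighted loss. In the Heston model with correlation $\rho\in(-1,1)$, volatility of volatility $\sigma$ and Feller ratio $\nu$, set
\begin{equation}\label{eq:Lambda}
\Lambda=\Big((\nu-1)^2+\frac{(2r/\sigma-\rho\nu)^2}{1-\rho^2}\Big)^{1/2}.
\end{equation}
If $\Lambda>1$, then exact minimization produces iterates of weighted $L^2$-norm at least $cK^{-6}\Lambda^K$. In the lifted model with at least two factors this holds for every $\Lambda>1$. The same bound holds in the energy norm for any architecture and optimizer that minimize the losses accurately enough, and for the limit $n\to\infty$, then $\tau\to\infty$, taken in \cite{LPR}.
\item \emph{Early stopping converges} (Theorem \ref{thm:conv}). In the wide network limit, the warm-started method converges if $\tau\to\infty$ and $h\tau$ stays bounded. The PDE has to satisfy a degenerate G\aa rding inequality and to have enough regular solutions. With a suitable weight, both models do so, and no Feller condition is needed (Proposition \ref{prop:models}). If there are at least two factors, or if $\nu\ge1$, then this weight is also admissible in the divergence result.
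\item \emph{The training time obeys a CFL condition} (Theorems \ref{thm:conv} and \ref{thm:sharp}). For smooth bounded coefficients on $\R^d$, the choice $\tau=h^{-\varkappa}$ with $\varkappa>0$ gives convergence for all equations and all data in $H^1$ if and only if $\varkappa\le s$. Here $s$ is an explicit exponent determined by the initialization. Adding a first-order term to the loss removes the upper bound on $\tau$.
\end{itemize}
For these models the four errors therefore cannot be studied separately. The time-stepping error tends to infinity, and the training error cancels it. As in \cite{LPR}, our convergence results concern one hidden layer and exact gradients, and the width tends to infinity first.

The divergence proof is a normal mode analysis in the spirit of Gustafsson, Kreiss and Sundstr\"om \cite{GKS}. We construct an exact left eigenvector of the scheme, concentrated near zero variance, and show that the kink of the payoff excites it. The wide network limit follows \cite{JGH,JSC,LPR}. The convergence proof uses the classical view of early stopping as a spectral filter \cite{EHN}, which here turns the trained scheme into a Galerkin scheme with an extra mass term. The stabilizing term is of Taylor--Galerkin type \cite{Don}. Weighted Sobolev spaces for the Heston operator were developed by Daskalopoulos and Feehan \cite{DF}.

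Section \ref{sec:setting} describes the method and the models, and Section \ref{sec:wide} derives the trained scheme. Section \ref{sec:div} proves divergence and Section \ref{sec:conv} proves convergence. The appendix contains an estimate for the kernel and verifies the assumptions for the models.

\subsection{Notation}
We write $H^s$ for the Sobolev spaces on $\R^d$, $B_R$ for the ball of radius $R$, and $\hat f$ for the Fourier transform, with $\hat f(0)=\int f$. We set $t_k=kh$ and $\Delta f^k=f^k-f^{k-1}$. For a bilinear form $a$ we abbreviate $a(v)=a(v,v)$. The Fr\'echet derivative is denoted by $\D$. Constants $c,C>0$ may change from line to line. They do not depend on $h$ or $\tau$, except in arguments where these are fixed.

\section{Deep gradient flow methods for degenerate PDEs}\label{sec:setting}

Let $A$ and $\mathbf m$ be locally Lipschitz. The loss is an integral against a positive, locally Lipschitz weight $\omega$ on $D$. Let $\cH=L^2(D,\omega\ud\bx)$, with norm $\|\cdot\|$ and inner product $\ip{\cdot,\cdot}$. Equation \eqref{eq:PDE} reads $u_t+\cL u+Fu=0$, where
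\[
\cL u=-\omega^{-1}\nabla\cdot(\omega A\nabla u)+ru,\qquad Fu=\bb\cdot\nabla u,\qquad \bb=\omega^{-1}\nabla\cdot(\omega A)-\mathbf m .
\]
The form of $\cL$ and the \emph{energy norm} are
\[
a(u,v)=\int_D(A\nabla u\cdot\nabla v+ruv)\,\omega\ud\bx,\qquad \|v\|_\cV^2=\|v\|^2+a(v).
\]
The implicit-explicit Euler scheme is
\begin{equation}\label{eq:scheme}
(1+h\cL)U^k=(1-hF)U^{k-1},\qquad U^0=u_0,
\end{equation}
and the loss at step $k$ is
\begin{equation}\label{eq:loss}
I^k(v)=\frac12\|v-U^{k-1}\|^2+\frac h2a(v)+h\ip{FU^{k-1},v}+\frac{\vartheta h^2}{2}\|Fv\|^2 .
\end{equation}
The choice $\vartheta=0$ is the \emph{standard loss} of \cite{PR,LPR}, whose Euler--Lagrange equation is \eqref{eq:scheme}. We call the choice $\vartheta=1$ the \emph{stabilized loss}.

Let $\cW$ be the closure of the restrictions to $D$ of functions in $C_c^\infty(\R^d)$, under the norm
\[
\|v\|_\cW^2=\int_D\big(v^2+(1+|A|+|\bb|^2)|\nabla v|^2\big)\,\omega\ud\bx .
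\]
Then $a$ is bounded on $\cW$, and $F:\cW\to\cH$ is bounded. A \emph{regular solution} is a function $u\in C^1([0,T];\cW)$ with $\ip{u_t,v}+a(u,v)+\ip{Fu,v}=0$ for all $v\in\cW$.

\begin{aCON}
For all $R>0$ we have $\int_{D\cap B_R}(1+|A|+|\bb|^2)\,\omega\ud\bx\le C\ue^{CR}$.
\end{aCON}

\begin{aGA}
There is $\lambda\ge0$ such that $\ip{Fv,v}\ge-\frac18a(v)-\lambda\|v\|^2$ for all $v\in\cW$.
\end{aGA}

\begin{aREG}
The initial values of regular solutions are dense in $\cH$.
\end{aREG}

No ellipticity is assumed. By (G\AA), regular solutions satisfy $\|u(t)\|\le\ue^{\lambda t}\|u(0)\|$. By (REG), the map $u(0)\mapsto u$ extends uniquely to a bounded map from $\cH$ to $C([0,T];\cH)$. This extension defines \emph{the solution} of \eqref{eq:PDE}.

\begin{example}[Smooth coefficients]\label{ex:smooth}
Let $D=\R^d$ and $\omega=1$, and let $A$ and $\mathbf m$ be bounded together with all their derivatives. Then $\cW=H^1$ and (CON) holds. Assumption (G\AA) holds because $\nabla\cdot\bb$ is bounded. For $u_0\in C_c^\infty$, the degenerate equation \eqref{eq:PDE} has a solution that lies in $C([0,T];H^j)$ for every $j$; see \cite{GGK}. This gives (REG).
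\end{example}

\begin{example}[Heston and lifted Heston models]\label{ex:heston}
Let $m\ge1$, $D=\R\times(0,\infty)^m$ and $\bx=(x,y)$. Consider
\begin{equation}\label{eq:SDE}
\mathrm dX=(r-\tfrac12Y^1)\ud t+\sqrt{Y^1}\ud W^0,\qquad
\mathrm dY=(\tfrac12\nu\sigma^2e_1-BY)\ud t+\sigma\sqrt{Y^1}\,e_1\ud W^1 .
\end{equation}
Here $\nu,\sigma>0$, and the Brownian motions have correlation $\rho\in(-1,1)$. The matrix $B$ is symmetric, positive definite and tridiagonal, with $B_{j,j+1}<0$. The inverse of such a matrix has positive entries. The system is an affine diffusion on $\overline D$, see \cite{DFS}, with log-price $X$ and variance $Y^1$. The matrix $A$ vanishes outside the $(x,y_1)$-block, where it equals
\[
y_1\Sigma,\qquad \Sigma=\frac12\begin{pmatrix}1&\rho\sigma\\ \rho\sigma&\sigma^2\end{pmatrix}.
\]
For $m=1$ this is the Heston model, with mean reversion $B=\kappa$, long-term variance $\bar v$ and Feller ratio $\nu=2\kappa\bar v/\sigma^2$.

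In the lifted Heston model, after the deterministic input curve is absorbed into the factors, the variance is
\[
V=V_0+\sum_{i=1}^mw_iV^i,\qquad \mathrm dV^i=\big(\kappa(\bar v-V)-\gamma_iV^i\big)\ud t+\eta\sqrt V\ud W^1,\qquad V^i_0=0,
\]
with positive parameters and distinct speeds $\gamma_i$. Abi Jaber, Bayer and Breneis \cite{ABB} showed that the factors live in an affine image of an orthant. The following coordinates are convenient here. Let $\bar w=\sum_iw_i$, and let $p_1=1,p_2,\dots,p_m$ be the orthonormal polynomials of the measure $\bar w^{-1}\sum_iw_i\delta_{\gamma_i}$. Choose their signs so that the Jacobi matrix $G_{jl}=\bar w^{-1}\sum_iw_i\gamma_ip_j(\gamma_i)p_l(\gamma_i)$ has $G_{j,j+1}<0$. Set
\[
Y^j=\sum_iw_ip_j(\gamma_i)V^i+V_0\,(G^{-1})_{j1}/(G^{-1})_{11}.
\]
Then $Y^1=V$, and \eqref{eq:SDE} holds with $B=G+\bar w\kappa e_1e_1^{\mathsf T}$, $\sigma=\bar w\eta$ and $\frac12\nu\sigma^2=\bar w\kappa\bar v+V_0/(G^{-1})_{11}$.
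\end{example}

In Example \ref{ex:heston}, the index $0$ refers to $x$. Coordinates and matrix entries with an index larger than $m$ are zero by convention. On an open set where $\omega=\ue^{\mu_0x-\mu\cdot y}$, and with $\bar\mu=(\mu_0,-\mu_1)$, we have
\begin{equation}\label{eq:b}
\begin{aligned}
b_0&=\tfrac12\rho\sigma-r+y_1\big((\Sigma\bar\mu)_0+\tfrac12\big),\\
b_1&=\tfrac12\sigma^2(1-\nu)+y_1(\Sigma\bar\mu)_1+(By)_1,\qquad b_j=(By)_j\quad(j\ge2).
\end{aligned}
\end{equation}
For $m=1$, $\mu_0=1$ and $\mu=0$, this is the Heston splitting of \cite{PR,LPR}, written in the log-price. We take $\mu_0,\dots,\mu_m>0$, so that the put $u_0=(1-\ue^x)^+$ belongs to $\cH$. The next result is proved in Appendix \ref{app:models}.

\begin{proposition}\label{prop:models}
Consider Example \ref{ex:heston} and set $q=\min\{1,\nu-2B_{12}y_2/\sigma^2\}$. There are positive constants $\mu_0,\dots,\mu_m,C_0,C_1$ such that \textup{(CON)}, \textup{(G\AA)} and \textup{(REG)} hold for
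\begin{equation}\label{eq:weight}
\omega=\ue^{\mu_0x-\mu\cdot y+C_0(q-1)}\min\{1,(C_1+y_3)y_1\}^{q-1}.
\end{equation}
The put belongs to $\cW$, and the corresponding solution is the price $u(t,x,y)=\ue^{-rt}\E_{x,y}[u_0(X_t)]$.
\end{proposition}

\section{The trained scheme}\label{sec:wide}

In this section we describe the networks and compute exactly what a finite training time does in the wide network limit.

\subsection{Convergence of the trained neural network}
We use the networks and the scaling of \cite{LPR}, without clipping. As in \cite{PR}, the network represents a correction to a known function. Fix $\psi\in C_c^\infty(\R^d)$ with $\int\psi\ne0$, and $\frac12<\delta<1$. Set
\[
U(\theta)=u_0+n^{-\delta}\sum_{i=1}^n\Phi(\theta^i),\qquad \Phi(\beta,\alpha,c)(\bx)=\beta\,\psi(\alpha\bx+c).
\]

\begin{aNNI}
The initial parameters $\theta_0^i$ are independent copies of $(\beta,\alpha,-\alpha Z)$. Here $\beta,\alpha,Z$ are independent, $\beta$ is bounded and symmetric, and $Z$ is standard normal in $\R^d$. Moreover, $\mathbb P(\alpha>t)=t^{-p}$ for $t\ge1$, where $p>\max\{3,1/(1-\delta)\}$. We set $s=d+p/2$.
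\end{aNNI}

Let $U^{0,n}=U(\theta_0)$. At step $k$, all parameters start from their current values and follow
\[
\dot\theta=-n^{2\delta-1}\nabla_\theta I^k(U(\theta))
\]
for a time $\tau$, where $I^k$ is formed with $U^{k-1,n}$. The result is $U^{k,n}$.

On the ball of radius $\frac12$ around $\theta_0^i$, the function $\Phi(\theta)$ is supported in $B_{C(1+|Z^i|)}$. By (CON), $\Phi$ and its first two derivatives in $\theta$ are bounded there, in $\cW$, by $\Xi_i=C\alpha^i_0\ue^{C|Z^i|}$. This variable has finite moments of all orders below $p$. Let $\cP$ be the space of square integrable $\R^{d+2}$-valued functions of $\theta_0^1$, with inner product $(\cdot,\cdot)$ and norm $|\cdot|$. Then
\[
J:\cP\to\cW,\qquad Je=\E\big[e\cdot\nabla_\theta\Phi(\theta_0^1)\big],
\]
is a Hilbert--Schmidt operator. The \emph{wide network iterates} are $U^k=u_0+Jf^k$. Here $f^0=0$, and $f^k$ is the value at time $\tau$ of the gradient flow of $f\mapsto I^k(u_0+Jf)$ in $\cP$, started at $f^{k-1}$.

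\begin{proposition}\label{prop:wide}
Assume \textup{(CON)} and \textup{(NNI)}, let $u_0\in\cW$, and fix $h$ and $\tau$. As $n\to\infty$, the training process exists over all $K$ steps with probability tending to one, and $\max_k\|U^{k,n}-U^k\|_\cW\to0$ in probability.
\end{proposition}

\begin{proof}
During step $k$ the network satisfies $\dot U=-\mathcal Z^n_t\,\D I^k(U)$, where
\[
\mathcal Z_t^n=\frac1n\sum_i\nabla_\theta\Phi(\theta^i_t)\otimes\nabla_\theta\Phi(\theta^i_t):\cW^*\to\cW .
\]
The wide network iterates satisfy the same equation with $JJ^*$ in place of $\mathcal Z^n_t$. The law of large numbers gives $\mathcal Z_0^n\to JJ^*$ in operator norm. The symmetry of $\beta$ gives $\E\|U^{0,n}-u_0\|_\cW^2\le Cn^{1-2\delta}$. Moreover, almost surely, $n^{-1}\sum_i\Xi_i^3$ converges and $n^{\delta-1}\max_{i\le n}\Xi_i\to0$.

Stop the process when some $\theta^i$ leaves its ball. Until then $\|\mathcal Z_t^n\|\le C$, with probability tending to one. Since $\D I^k(U)$ is a bounded linear function of $(U,U^{k-1,n})$, Gr\"onwall's inequality bounds $U$ in $\cW$ over the total time $K\tau$. Hence $|\theta_t^i-\theta^i_0|\le Cn^{\delta-1}\Xi_i$, so no parameter leaves its ball for large $n$. Consequently $\|\mathcal Z_t^n-\mathcal Z_0^n\|\le Cn^{\delta-2}\sum_i\Xi_i^3\to0$. A second application of Gr\"onwall's inequality, step by step, gives the claim.
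\end{proof}

\subsection{Training as a Galerkin method}
Set $\tilde a(u,v)=a(u,v)+\vartheta h\ip{Fu,Fv}$. Define bounded, positive semi-definite operators on $\cP$ by
\[
(Me,e')=\ip{Je,Je'}+h\tilde a(Je,Je'),\qquad N=\frac{M}{\ue^{\tau M}-1}.
\]
The second formula is meant in the sense of functional calculus, with value $1/\tau$ at zero.

\begin{lemma}\label{lem:galerkin}
We have $0\le N\le\tau^{-1}\le M+N$. For all $e\in\cP$, the wide network iterates satisfy
\begin{equation}\label{eq:galerkin}
(N\Delta f^k,e)+\ip{\Delta U^k,Je}+h\tilde a(U^k,Je)+h\ip{FU^{k-1},Je}=0 .
\end{equation}
\end{lemma}

\begin{proof}
The inequalities follow from $t/(\ue^t-1)\le1\le t/(1-\ue^{-t})$ for $t>0$. The function $f\mapsto I^k(u_0+Jf)$ is quadratic with Hessian $M$. Let $g$ be its gradient at $f^{k-1}$. At training time $t$ the gradient is $\ue^{-tM}g$. Hence $\Delta f^k=-\int_0^\tau\ue^{-tM}g\ud t$, and so $N\Delta f^k=-\ue^{-\tau M}g$. The right-hand side is minus the gradient at $f^k$, which gives \eqref{eq:galerkin}.
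\end{proof}

The next lemma, proved in Appendix \ref{app:range}, shows that the trial space is locally $H^s$. In particular, the range of $J$ is dense in $\cW$.

\begin{lemma}\label{lem:range}
Assume \textup{(NNI)}, and regard $Je$ as a function on $\R^d$.
\begin{itemize}
\item[(i)] For all $e\in\cP$ we have $\|Je\|_{H^s}\le C|e|$.
\item[(ii)] Every $\varphi\in C_c^\infty(B_R)$ equals $Je$ for some $e\in\cP$ with $|e|\le C_R\|\varphi\|_{H^s}$.
\end{itemize}
\end{lemma}

\section{Divergence under full training}\label{sec:div}

Throughout this section we consider Example \ref{ex:heston} with the standard loss and the put $u_0=(1-\ue^x)^+$. Let $\cV$ be the Hilbert space of functions in $\cH$ that have weak derivatives in $(x,y_1)$ and finite energy norm.

\begin{aEXP}
We have $\omega=\ue^{\mu_0x-\mu\cdot y}$ on $D'$, with $\mu_0,\dots,\mu_m>0$. Here $D'=D$ if $m=1$, and $D'=D\cap\{y_2>\bar y\}$ for some $\bar y\ge0$ if $m\ge2$.
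\end{aEXP}

The weight \eqref{eq:weight} satisfies (EXP) whenever $m\ge2$ or $\nu\ge1$.

\begin{theorem}\label{thm:div}
Assume \textup{(CON)} and \textup{(EXP)}, and that $u_0\in\cW$. If $m=1$, define $\Lambda$ by \eqref{eq:Lambda} and assume $\Lambda>1$. If $m\ge2$, let $\Lambda>1$ be arbitrary. Then there is $c>0$ such that the following hold for all large $K$.
\begin{itemize}
\item[(i)] If $U^1,\dots,U^K\in\cV$ solve \eqref{eq:scheme} in the sense of distributions on $D'$, then
\[
\max_{k\le K}\|U^k\|\ge cK^{-6}\Lambda^K .
\]
\item[(ii)] There is $\varepsilon_K>0$ such that, if $U^0=u_0$ and $U^1,\dots,U^K\in\cW$ satisfy $I^k(U^k)\le\inf_\cW I^k+\varepsilon_K$ for all $k$, then
\[
\max_{k\le K}\|U^k\|_\cV\ge\tfrac c2K^{-6}\Lambda^K .
\]
\item[(iii)] Under \textup{(NNI)}, the wide network iterates satisfy
\[
\liminf_{\tau\to\infty}\,\max_{k\le K}\|U^k\|_\cV\ge cK^{-6}\Lambda^K .
\]
\end{itemize}
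\end{theorem}

\begin{remark}
The mechanism is easiest to see for $m=1$ and $\rho=r=0$. At zero variance, the splitting treats only the fraction $1/\nu$ of the drift implicitly. If lower-order terms are dropped, one step multiplies the mode $\ue^{i\xi x-\xi y_1/\sigma}$ by
\[
\frac{1-(\nu-1)h\sigma\xi/2}{1+h\sigma\xi/2},
\]
which tends to $1-\nu$ as $\xi\to\infty$. In the lifted model the drift at zero variance grows with $y_2$, so the effective Feller ratio is unbounded.
\end{remark}

\begin{remark}
We have $\Lambda>1$ whenever $\nu>2$. For $r=0$, the condition $\Lambda>1$ reads $\nu>2(1-\rho^2)$. The Heston parameters in \cite[Figure 2]{PR} give $\nu=4$ and $\Lambda=3$. Those computations use a fixed training budget and exclude small variances, so the theorem does not contradict them. We make no claim about full training when $m=1$ and $\Lambda\le1$.
\end{remark}

The proof of Theorem \ref{thm:div} rests on the following lemma in the two variables $(x,y_1)$. Let $\cV_2$ be the space $\cV$ for $m=1$ and the weight $\ue^{\mu_0x-\mu_1y_1}$. On $D'$, for every $m$, the operator $\cL$ acts in $(x,y_1)$ only and equals
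\begin{equation}\label{eq:L2}
\cL=-\tfrac12y_1\big(\partial_x^2+2\rho\sigma\partial_x\partial_1+\sigma^2\partial_1^2\big)-\tfrac12\rho\sigma\partial_x-\tfrac12\sigma^2\partial_1-y_1\Sigma\bar\mu\cdot(\partial_x,\partial_1)+r .
\end{equation}

\begin{lemma}\label{lem:mode}
Let $\iota\in\{0,1\}$, and let $d_0,d_1$ be real affine functions of $y_1$. Set $\bar\rho=\sqrt{1-\rho^2}$ and
\[
z_*=\frac{2d_1(0)}{\sigma^2}-\frac{2i}{\sigma\bar\rho}\Big(d_0(0)-\frac\rho\sigma d_1(0)\Big),
\]
and assume $z_*\ne0$. Let $w^1,\dots,w^K\in\cV_2$ satisfy, in the sense of distributions,
\[
(1+h\cL)w^1=(1-hb_0\partial_x)u_0,\qquad(1+h\cL)w^k=(\iota-hd_0\partial_x-hd_1\partial_1)w^{k-1}\quad(k\ge2).
\]
Then $\max_k\|w^k\|\ge cK^{-6}|z_*|^K$ for all large $K$.
\end{lemma}

\begin{proof}
\emph{Step 1: Fourier transform and scaling.} Let $\tilde w^k(\xi,y_1)$ and $\tilde u_0(\xi)$ be the Fourier transforms in $x$ of $\ue^{\mu_0x/2}w^k$ and $\ue^{\mu_0x/2}u_0$. Then $\partial_x$ becomes multiplication by $i\xi-\mu_0/2$, and
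\[
\tilde u_0(\xi)=\frac1{(\mu_0/2-i\xi)(1+\mu_0/2-i\xi)} .
\]
Take $\xi\in[K^2,2K^2]$, so that $(h\xi)^{-1}$ is of exact order $1/K$. Set $f^k(t)=\tilde w^k(\xi,t/\xi)/\tilde u_0(\xi)$. For almost every $\xi$ we have $\int_0^\infty(|f^k|^2+t|(f^k)'|^2)\ue^{-\mu_1t/\xi}\ud t<\infty$. Dividing the equations by $h\xi$, we obtain on $(0,\infty)$
\begin{equation}\label{eq:ode}
\sL f^1=g,\qquad \sL f^k=\sF f^{k-1}\quad(k\ge2).
\end{equation}
Here $g(t)=(h\xi)^{-1}-ib_0(0)+O(\xi^{-1})(1+t)$ is affine in $t$. With $\partial=\mathrm d/\mathrm dt$,
\[
\sL=tL_1(\partial)+L_0(\partial),\qquad\sF=tF_1(\partial)+F_0(\partial),
\]
where $L_1$ is a polynomial of degree two and the other three polynomials have degree at most one. By \eqref{eq:L2}, their coefficients differ by $O(1/K)$ from those of
\[
L_1^*(\zeta)=-\tfrac12(\sigma^2\zeta^2+2i\rho\sigma\zeta-1),\quad L_0^*(\zeta)=-\tfrac12(\sigma^2\zeta+i\rho\sigma),\quad F_1^*=0,\quad F_0^*(\zeta)=-d_1(0)\zeta-id_0(0).
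\]
The coefficients of $\zeta^2$ in $L_1$ and of $\zeta$ in $L_0$ and $F_0$ are exactly those displayed. In particular,
\begin{equation}\label{eq:structure}
\sL f=-\tfrac12\sigma^2(tf''+f')+c_1tf'+(c_2+c_3t)f,\qquad\sF f=(c_4+c_5t)f'+(c_6+c_7t)f,
\end{equation}
with $c_1,\dots,c_7$ bounded uniformly in $K$ and $\xi$.

\emph{Step 2: regularity at zero variance.} The point $t=0$ is a regular singular point of $\sL$, with double exponent $0$. By the Frobenius method, $\sL f=\phi$ has an entire solution if $\phi$ is entire. Every solution that is not entire has a derivative asymptotic to a nonzero multiple of $1/t$, and hence $\int_0^1t|f'|^2\ud t=\infty$. By induction, every $f^k$ is entire.

Let $j\ge3$ and $Q_j=\max_k\sup_{[0,2]}|\partial^jf^k|$. Differentiating \eqref{eq:ode} $j-1$ times and using \eqref{eq:structure}, we get on $[0,2]$
\[
|t\,\partial^{j+1}f^k+j\,\partial^jf^k|\le CQ_j+C_j\max_l\|f^l\|_{C^{j-1}[0,2]},
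\]
with $C$ independent of $j$. The left-hand side equals $t^{1-j}|(t^j\partial^jf^k)'|$. Integration from $0$ shows that $jQ_j$ is bounded by the right-hand side. Fix $j\ge2C$, and use the interpolation inequality $\|f\|_{C^{j-1}}\le\varepsilon\|\partial^jf\|_\infty+C_\varepsilon\|f\|_{L^2}$ on $[0,2]$ with small $\varepsilon$. We obtain, uniformly in $K$ and $\xi$,
\begin{equation}\label{eq:reg}
\max_k\|f^k\|_{C^3[0,2]}\le C\max_k\|f^k\|_{L^2(0,2)} .
\end{equation}

\emph{Step 3: the eigenvalue.} The roots of $L_1^*$ are $\zeta_\pm=(\pm\bar\rho-i\rho)/\sigma$. We have $L_0^*(\zeta_-)=\sigma\bar\rho/2$ and $F_0^*(\zeta_-)=z_*L_0^*(\zeta_-)$. Consider the system
\[
zL_1(\zeta)=F_1(\zeta),\qquad zL_0(\zeta)=F_0(\zeta).
\]
For the limiting polynomials it is solved by $(z_*,\zeta_-)$. The Jacobian determinant there is $-z_*(L_1^*)'(\zeta_-)L_0^*(\zeta_-)\ne0$. The implicit function theorem yields a solution $(z,\zeta)=(z_*,\zeta_-)+O(1/K)$. Both $zL_1-F_1$ and $zL_0-F_0$ vanish at $\zeta$, and therefore
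\begin{equation}\label{eq:factor}
z\sL-\sF=-\tfrac12z\sigma^2\big(t(\partial-\zeta')+\gamma\big)(\partial-\zeta),\qquad\zeta'=\zeta_++O(1/K),\quad\gamma=1-\frac{\re z_*}{z}.
\end{equation}
As $K\to\infty$, $\re\gamma$ tends to $1-(\re z_*)^2/|z_*|^2\ge0$. Set $c_0=\frac12\re\zeta_+$. For large $K$ we have $\re\gamma\ge-\frac12$, $\re\zeta'\ge\frac32c_0$ and $\mu_1/\xi\le2c_0$.

\emph{Step 4: the left eigenvector.} For $f\in C_c^\infty([0,\infty))$ define
\[
\ell(f)=-\int_0^\infty t^\gamma\big(\ue^{-\zeta't}f\big)'\ud t .
\]
If $f=(t(\partial-\zeta')+\gamma)\phi$ with $\phi\in C_c^\infty([0,\infty))$, then the integrand is $\big(t^{\gamma+1}(\ue^{-\zeta't}\phi)'\big)'$, and so $\ell(f)=0$. By \eqref{eq:factor}, $\ell\circ\sF=z\,\ell\circ\sL$.

Let $\chi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Split $f=\chi f+(1-\chi)f$. In the second part, integrate by parts to move all derivatives onto the exponentially decaying kernel. This gives
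\begin{equation}\label{eq:ell}
|\ell(\sL f)|\le C\big(\|f\|_{C^3[0,2]}+\|\ue^{-c_0t}f\|_{L^2(0,\infty)}\big).
\end{equation}
Thus, with $\chi_R=\chi(\cdot/R)$, the limit $\ell_k=\lim_{R\to\infty}\ell(\sL(\chi_Rf^k))$ exists and obeys \eqref{eq:ell} with $f=f^k$. By \eqref{eq:ode}, the difference $\sL(\chi_Rf^k)-\sF(\chi_Rf^{k-1})$ consists of commutator terms supported in $[R,2R]$. The same integration by parts shows that its image under $\ell$ tends to zero. Hence $\ell_k=z\ell_{k-1}$ for $k\ge2$. In the same way $\ell_1=\ell(g)$, where the integral defining $\ell(g)$ converges.

Now $\ell(1)=\Gamma(\gamma+1)(\zeta')^{-\gamma}$ is bounded and bounded away from zero, and $\ell(t)$ is bounded. Since $b_0(0)$ is real,
\[
|\ell_1|\ge c\,|(h\xi)^{-1}-ib_0(0)|-C\xi^{-1}\ge c/K .
\]
Moreover $|z|^{K-1}\ge c|z_*|^K$. Combining $\ell_K=z^{K-1}\ell_1$ with \eqref{eq:reg} and \eqref{eq:ell}, we find
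\[
\max_k\|\ue^{-c_0t}f^k\|_{L^2(0,\infty)}\ge cK^{-1}|z_*|^K .
\]

\emph{Final step.} Undoing the scaling gives, for almost every $\xi\in[K^2,2K^2]$,
\[
\sum_k\int_0^\infty|\tilde w^k(\xi,y_1)|^2\ue^{-\mu_1y_1}\ud y_1\ge c\,\xi^{-1}|\tilde u_0(\xi)|^2K^{-2}|z_*|^{2K}\ge cK^{-12}|z_*|^{2K}.
\]
Integrating in $\xi$ and using Plancherel's identity, we get $\sum_k\|w^k\|^2\ge cK^{-10}|z_*|^{2K}$. The sum has $K$ terms, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:div}]
(i) For $m=1$, apply Lemma \ref{lem:mode} with $w^k=U^k$, $\iota=1$ and $d_j=b_j$. By \eqref{eq:b},
\[
z_*=1-\nu+i(2r/\sigma-\rho\nu)/\bar\rho,\qquad\text{so that }|z_*|=\Lambda .
\]

Let $m\ge2$. We first note that $(1+h\cL)w=0$ has no nonzero distributional solution in $\cV_2$. Indeed, $C_c^\infty(\R\times(0,\infty))$ is dense in $\cV_2$. To see this, truncate the values of a given function, and cut it off for large $y_1$ and then for large $|x|$. Next cut it off near $y_1=0$ with a function that is linear in $\log y_1$ on $[\varepsilon^2,\varepsilon]$. This cutoff satisfies $\int y_1|\chi'|^2\ud y_1=1/|\log\varepsilon|\to0$. Finally, mollify. We may therefore test the equation with $w$, and get $\|w\|^2+ha(w)=0$.

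We claim that, on $D'$, $U^k$ is a polynomial in $y'=(y_2,\dots,y_m)$ of degree at most $k-1$, with coefficients in $\cV_2$. For $k=1$, the right-hand side of \eqref{eq:scheme} does not depend on $y'$. For $k\ge2$, it has degree at most $k-1$ by induction and \eqref{eq:b}. Let $\chi(y')$ be a test function and $\partial^{\mathsf j}$ a derivative in $y'$ of order $k$. Then $\int U^k\partial^{\mathsf j}\chi\ud y'$ lies in $\cV_2$ and solves the homogeneous equation, so it vanishes. Hence $U^k$ is a polynomial of the stated degree. Its coefficients are integrals of $U^k$ against test functions in $y'$, and so they lie in $\cV_2$.

Let $w^k$ be the coefficient of $y_2^{k-1}$ in $U^k$. The only term of $F$ that raises the degree is $B_{12}y_2\partial_1$. Hence $w^1=U^1$ and
\[
(1+h\cL)w^k=-hB_{12}\partial_1w^{k-1}\qquad(k\ge2).
\]
For $R>0$, Lemma \ref{lem:mode} applies to $R^{k-1}w^k$ with $\iota=0$, $d_0=0$ and $d_1=RB_{12}$. Then $|z_*|=2R|B_{12}|/(\sigma^2\bar\rho)$, and we choose $R$ so that $|z_*|=\Lambda$.

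By orthogonality of the Laguerre polynomials, every monic polynomial $P$ of degree $j$ satisfies $\int_0^\infty P^2\ue^{-t}\ud t\ge(j!)^2$. Applying this in the variable $\mu_2(y_2-\bar y)$ gives
\[
\|U^k\|\ge c\,(k-1)!\,\mu_2^{-(k-1)}\|w^k\|\ge c_RR^{k-1}\|w^k\| .
\]
This proves (i).

(ii) Fix $K$ and suppose that the claim fails. Then there are approximate minimizers, with tolerances $\varepsilon\to0$, whose energy norms are below $\frac c2K^{-6}\Lambda^K$. Along a subsequence they converge weakly in $\cV$. Since $I^k$ is quadratic, every $\varphi\in C_c^\infty(D')$ satisfies
\[
|\D I^k(U^k)\varphi|^2\le2\varepsilon\big(\|\varphi\|^2+ha(\varphi)\big)\to0 .
\]
The expression
\begin{equation}\label{eq:residual}
\D I^k(U^k)\varphi=\ip{\Delta U^k,\varphi}+ha(U^k,\varphi)-h\int U^{k-1}\,\nabla\cdot(\omega\bb\varphi)\ud\bx
\end{equation}
is weakly continuous. Thus the limits solve \eqref{eq:scheme} on $D'$. By weak lower semicontinuity of the norm, this contradicts (i).

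(iii) Fix $K$, and let $\tau\to\infty$ along a sequence on which the iterates are bounded in $\cV$. Taking $e=\Delta f^k$ in \eqref{eq:galerkin} gives
\[
\tau^{-1}|\Delta f^k|^2\le((M+N)\Delta f^k,\Delta f^k)=-ha(U^{k-1},\Delta U^k)-h\ip{FU^{k-1},\Delta U^k}\le C(1+|f^{k-1}|).
\]
By induction on $k$, we get $|f^k|=o(\tau)$ and $(N\Delta f^k,\Delta f^k)=o(\tau)$. By Lemma \ref{lem:range}(ii), every $\varphi\in C_c^\infty(D')$ is of the form $Je$. Lemma \ref{lem:galerkin} then yields
\[
|\D I^k(U^k)\varphi|=|(N\Delta f^k,e)|\le(N\Delta f^k,\Delta f^k)^{1/2}\,\tau^{-1/2}|e|\to0 .
\]
By \eqref{eq:residual}, weak limit points solve \eqref{eq:scheme} on $D'$. The claim follows from (i) and weak lower semicontinuity.
\end{proof}

\section{Convergence under early stopping}\label{sec:conv}

We return to the general setting. The mass term $N$ in \eqref{eq:galerkin} tends to zero as $\tau\to\infty$, which gives consistency. If $\tau$ is not too large, it also controls the explicit part of the scheme, which gives stability.

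\subsection{Convergence of the generalization error}

\begin{theorem}\label{thm:conv}
Assume \textup{(CON)}, \textup{(G\AA)}, \textup{(REG)} and \textup{(NNI)}. Let $u$ be the solution with initial value $u_0\in\cW$. Let $h\to0$ and $\tau\to\infty$ in one of the following ways:
\begin{itemize}
\item[(a)] the loss is standard, and $h\tau$ stays bounded;
\item[(b)] the loss is standard, the PDE is as in Example \ref{ex:smooth}, and $h\tau^{1/s}$ stays bounded;
\item[(c)] the loss is stabilized, with no relation between $h$ and $\tau$.
\end{itemize}
Then the wide network iterates satisfy
\[
\max_{k\le K}\|U^k-u(t_k)\|\to0\qquad\text{and}\qquad\limsup\,h\sum_{k\le K}\|U^k\|_\cV^2<\infty .
\]
If, in addition, $u$ is a regular solution of the form $u_0+Jg$ with $g\in C^1([0,T];\cP)$ and $g(0)=0$, then
\[
\max_{k\le K}\|U^k-u(t_k)\|\le C\big(h+\tau^{-1/2}+\vartheta h^{1/2}\big).
\]
\end{theorem}

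\begin{remark}
By Proposition \ref{prop:models}, cases (a) and (c) apply to the put in the Heston and lifted Heston models with the weight \eqref{eq:weight}. By Proposition \ref{prop:wide}, the finite networks converge in probability if $n$ is large enough in terms of $h$ and $\tau$. We do not quantify this width.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Set $(e,e')_*=(Ne,e')+\ip{Je,Je'}$, with norm $|\cdot|_*$.

\emph{Step 1: an inverse inequality.} We show that, for small $h$,
\begin{equation}\label{eq:inverse}
h\|FJe\|^2\le C|e|_*^2+\tilde a(Je).
\end{equation}
In case (c) this holds by the definition of $\tilde a$. In the other cases, Lemma \ref{lem:galerkin} gives $|e|^2\le\tau(|e|_*^2+ha(Je))$. In case (a) we use $\|FJe\|\le C|e|$. In case (b), interpolation and Lemma \ref{lem:range}(i) give
\begin{equation}\label{eq:interp}
\|Je\|_{H^1}^2\le C\|Je\|^{2-2/s}|e|^{2/s}\le C\tau^{1/s}\big(|e|_*^2+ha(Je)\big).
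\end{equation}
In both cases $h\|FJe\|^2\le C(|e|_*^2+ha(Je))$, and \eqref{eq:inverse} follows.

\emph{Step 2: consistency.} Let $\bar u$ be any regular solution, let $g\in C^1([0,T];\cP)$, and set $w=u_0+Jg$. Write $g^k=g(t_k)$ and $w^k=w(t_k)$. Define $e^k=f^k-g^k$ and $E^k=Je^k=U^k-w^k$. From \eqref{eq:galerkin} we subtract the equation for $\bar u$, integrated over $[t_{k-1},t_k]$. This gives
\begin{equation}\label{eq:error}
(\Delta e^k,e)_*+h\tilde a(E^k,Je)+h\ip{FE^{k-1},Je}=-\mathcal R^k(e),
\end{equation}
where
\begin{align*}
\mathcal R^k(e)={}&(N\Delta g^k,e)+\vartheta h^2\ip{Fw^k,FJe}\\
&+\int_{t_{k-1}}^{t_k}\Big(\ip{w_t-\bar u_t,Je}+a(w^k-\bar u,Je)+\ip{F(w^{k-1}-\bar u),Je}\Big)\ud t .
\end{align*}
Since $N\le\tau^{-1}$, the Cauchy--Schwarz inequality yields $|\mathcal R^k(e)|\le h\zeta\big(|e|_*+\tilde a(Je)^{1/2}\big)$, with
\[
\zeta=C\big(\tau^{-1/2}\|g\|_{C^1\cP}+\|w-\bar u\|_{C^1\cW}+h\|\bar u\|_{C^1\cW}+\vartheta h^{1/2}\|w\|_{C^1\cW}\big).
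\]
Here $C^1\cW$ stands for $C^1([0,T];\cW)$, and similarly for $\cP$.

\emph{Step 3: stability.} Take $e=2e^k$ in \eqref{eq:error}. We have
\[
2(\Delta e^k,e^k)_*\ge|e^k|_*^2-|e^{k-1}|_*^2+\|\Delta E^k\|^2 .
\]
Writing $E^k=E^{k-1}+\Delta E^k$ and using (G\AA), we get
\[
2h\ip{FE^{k-1},E^k}\ge-\tfrac h4a(E^{k-1})-2\lambda h\|E^{k-1}\|^2-\|\Delta E^k\|^2-h^2\|FE^{k-1}\|^2 .
\]
Young's inequality gives $2|\mathcal R^k(e^k)|\le h|e^k|_*^2+\frac h4\tilde a(E^k)+5h\zeta^2$. Together with \eqref{eq:inverse}, these bounds imply
\[
(1-h)|e^k|_*^2+\tfrac74h\,\tilde a(E^k)\le(1+Ch)|e^{k-1}|_*^2+\tfrac54h\,\tilde a(E^{k-1})+5h\zeta^2 .
\]
We sum over $k$ and apply the discrete Gr\"onwall inequality. Since $e^0=-g(0)$, we arrive at
\begin{equation}\label{eq:final}
\max_k\|E^k\|^2+h\sum_ka(E^k)\le C\big(\zeta^2+\|Jg(0)\|^2+h\|Jg(0)\|_\cW^2\big).
\end{equation}
The constant does not depend on $\bar u$ or $g$.

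\emph{Final step.} The choice $\bar u=w=u$ in \eqref{eq:final} gives the rate. In general, fix $\varepsilon>0$. By (REG), there is a regular solution with $\|\bar u(0)-u_0\|\le\varepsilon$, and then $\sup_t\|\bar u(t)-u(t)\|\le C\varepsilon$. The range of $J$ is dense in $\cW$. We can therefore approximate $\bar u(0)-u_0$ by an element of this range, and $\bar u_t$ by a piecewise linear curve in it. This yields $g$ with $\|w-\bar u\|_{C^1\cW}\le\varepsilon$, and hence $\|Jg(0)\|\le2\varepsilon$. By \eqref{eq:final}, the sum $h\sum_k\|U^k\|_\cV^2$ stays bounded and $\limsup\max_k\|U^k-u(t_k)\|\le C\varepsilon$. Since $\varepsilon$ is arbitrary, the proof is complete.
\end{proof}

\subsection{Optimality of the CFL condition}
By Lemma \ref{lem:range}, training for a time $\tau$ resolves frequencies up to about $\tau^{1/(2s)}$. Condition (b) is thus the classical restriction for explicit advection, with mesh size $\tau^{-1/(2s)}$. Its exponent cannot be improved within the class of Example \ref{ex:smooth}.

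\begin{theorem}\label{thm:sharp}
Assume \textup{(NNI)}, and consider $u_t+\partial_1u=0$ on $\R^d$ with $\omega=1$ and the standard loss. Let $\tau=h^{-\varkappa}$ with $\varkappa>s$. Then there is $u_0\in H^1$ for which the wide network iterates satisfy $\sup_K\|U^K\|=\infty$.
\end{theorem}

\begin{proof}
We complexify all spaces. Here $a=0$, so $(e,e')_*=((M+N)e,e')$ is an equivalent inner product on $\cP$. Define $S$ by $(Se,e')_*=\ip{\partial_1Je,Je'}$. This operator is compact and skew-adjoint. It therefore has an eigenvector $e_0$, with $|e_0|_*=1$ and eigenvalue $i\varsigma$, where $\varsigma$ is real and $|\varsigma|=\|S\|_*$.

Set $\xi=\tau^{1/(2s)}$, and let $\chi\in C_c^\infty$ be real and nonzero. By Lemma \ref{lem:range}(ii), $\chi\ue^{i\xi x_1}=Je$ with $|e|^2\le C\xi^{2s}=C\tau$. Hence $|e|_*\le C$ and $|(Se,e)_*|=\xi\|\chi\|^2$, so that $|\varsigma|\ge c\xi$.

Take $u_0=Je_0$. By \eqref{eq:interp}, $\|u_0\|_{H^1}\le C\xi$. Since $|\varsigma|\le\|u_0\|_{H^1}\|u_0\|$, we get $\|u_0\|\ge c$. Equation \eqref{eq:galerkin} reads $e_0+f^k=(1-hS)(e_0+f^{k-1})$, and so $U^K=(1-ih\varsigma)^Ku_0$. The linear map $u_0\mapsto U^K$ from $H^1$ to $L^2$ thus has norm at least
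\[
c\,\xi^{-1}(1+ch^2\xi^2)^{K/2}\ge c\,h^{\varkappa/(2s)}\exp\big(c\min\{h^{-1},h^{1-\varkappa/s}\}\big)\longrightarrow\infty .
\]
The uniform boundedness principle provides a complex $u_0$ with $\sup_K\|U^K\|=\infty$. Its real or its imaginary part has the same property.
\end{proof}

\appendix
\section{Auxiliary results}

\subsection{Estimates for the kernel}\label{app:range}

\begin{proof}[Proof of Lemma \ref{lem:range}]
(i) Each component of $\nabla_\theta\Phi(\theta_0^1)$ is a finite sum of functions $\phi(\alpha(\bx-Z))$, with fixed $\phi\in C_c^\infty$ and coefficients bounded by $C(1+|Z|)$. For the derivative in $\alpha$, this follows by writing $\bx=Z+(\bx-Z)$. Let $\pi$ be the density of $Z$, so that $(1+|z|)^2\pi(z)$ is bounded. For a Schwartz function $v$, Plancherel's identity gives
\begin{align*}
\E\Big[(1+|Z|)^2\Big|\int v(\bx)\,\phi(\alpha(\bx-Z))\ud\bx\Big|^2\Big]
&\le C\int|\hat v(\xi)|^2\int_1^\infty t^{-2d-p-1}|\hat\phi(\xi/t)|^2\ud t\ud\xi\\
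&\le C\|v\|_{H^{-s}}^2 .
\end{align*}
The last step uses the rapid decay of $\hat\phi$ and $2s=2d+p$. Hence $|\int v\,Je\ud\bx|\le C|e|\,\|v\|_{H^{-s}}$, which proves (i).

(ii) Normalize $\int\psi=1$. Set $\Psi(\bx)=\E[\alpha^d\psi(\alpha\bx)\mid\alpha<2]$ and $\Psi_j=2^{jd}\Psi(2^j\cdot)$. By the scaling of the law of $\alpha$, $\Psi_j$ is the conditional expectation of $\alpha^d\psi(\alpha\,\cdot)$ given $A_j=\{2^j\le\alpha<2^{j+1}\}$. Define
\[
\varphi_0=\varphi,\qquad\varphi_{j+1}=\varphi_j-\Psi_j*\varphi_j .
\]
All $\varphi_j$ are supported in $B_{R+C}$. We have $|1-\hat\Psi(\xi)|\le\min\{C|\xi|,1+C/|\xi|\}$. Use the second bound for the factors with $2^l\le|\xi|$ and the first bound for the others. This gives
\[
\prod_{0\le l<j}|1-\hat\Psi(2^{-l}\xi)|\le C\min\big\{1,\,2^{-j}(1+|\xi|)\big\}^{s+1}.
\]
Therefore $\sum_j2^{2sj}\|\varphi_j\|_{L^2}^2\le C\|\varphi\|_{H^s}^2$. Let $e$ have $\beta$-component
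\[
\sum_{j\ge0}\frac{\mathbf 1_{A_j}\,\alpha^d\,\varphi_j(Z)}{\mathbb P(A_j)\,\pi(Z)},
\]
and let its other components vanish. Then $|e|^2\le C_R\sum_j2^{(2d+p)j}\|\varphi_j\|^2_{L^2}\le C_R\|\varphi\|^2_{H^s}$, and $Je=\sum_j\Psi_j*\varphi_j=\varphi$.
\end{proof}

\subsection{Examples}\label{app:models}

\begin{proof}[Proof of Proposition \ref{prop:models}]
Take $\mu_0=\varepsilon^2$ and $\mu=\varepsilon B^{-1}(1,\dots,1)^{\mathsf T}$, with $\varepsilon>0$ small. Then $\mu$ has positive entries and $\mu\cdot By=\varepsilon|y|_1$. We choose $\varepsilon$ first, then $C_1\ge1$, and then $C_0$. Set
\[
\nu'=-2B_{12}/\sigma^2\ge0,\qquad l=C_1+y_3,\qquad\mathcal S=\{q<1,\ ly_1<1\}.
\]
Outside $\mathcal S$, the field $\bb$ is given by \eqref{eq:b}. On $\mathcal S$ one has to add $\frac12(q-1)(\rho\sigma,\sigma^2)$ to $(b_0,b_1)$, and then $b_1$ is a constant multiple of $y_1$. Since $|\bb|\le C(1+|y|)$ and $q\ge\min\{1,\nu\}>0$, (CON) holds. Cutting off and mollifying shows that the put lies in $\cW$.

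\emph{Step 1: the G\aa rding inequality.} Let $v\in C_c^\infty(\R^d)$. We integrate $2\ip{Fv,v}=\int_D\omega\,\bb\cdot\nabla(v^2)\ud\bx$ by parts in each variable. The terms from $\partial D$ are nonnegative. Indeed, $b_j\le0$ on $\{y_j=0\}$ for $j\ge2$. On $\{y_1=0\}$ we have $b_1\le0$ where $q=1$, while $\omega b_1=O(y_1^q)$ where $q<1$. The function $b_1$ jumps by $\frac12\sigma^2(1-q)$ at $y_1=1/l$. Hence
\begin{equation}\label{eq:ibp}
-2\ip{Fv,v}\le\int_D(P_1+P_2+P_3+P_4)\,v^2\omega\ud\bx+\frac{\sigma^2}2\int_{\{q<1\}}(v^2\omega)\big|_{y_1=1/l}\ud x\ud y',
\end{equation}
where $y'=(y_2,\dots,y_m)$ and
\begin{align*}
P_1&=C+y_1\big(\bar\mu^{\mathsf T}\Sigma\bar\mu+\tfrac12\mu_0\big)-\mu\cdot By,&P_2&=(q-1)\,l^{-1}(By)_3\,\mathbf 1_{\mathcal S},\\
P_3&=C_0\nu'(By)_2\,\mathbf 1_{\{q<1\}},&P_4&=\nu'(By)_2\log(ly_1)\,\mathbf 1_{\mathcal S}.
\end{align*}
The bracket in $P_1$ is $O(\varepsilon^2)$, so $P_1\le C-\frac\varepsilon2|y|_1$ for small $\varepsilon$. If $\nu\ge1$, the other terms vanish and (G\AA) follows.

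Let $\nu<1$. For large $C_1$ we have $P_2\le\frac\varepsilon2|y|_1$. On $\{q<1\}$ we have $\nu'y_2\le1$, and on $\mathcal S$ we have $y_1\le1$. Therefore
\[
P_3\le C_0\big(C-\nu'|B_{23}|y_3\big)\mathbf 1_{\{q<1\}},\qquad P_4\le Cl\,|\log(ly_1)|\,\mathbf 1_{\mathcal S}.
\]
To treat $P_4$ and the last term of \eqref{eq:ibp}, let $\phi\in C^1[0,1]$ and $q\in[\nu,1]$. Set $G_0=\int_0^1t^{q-1}\phi^2\ud t$ and $G_1=\int_0^1t^q(\phi')^2\ud t$. Integrating $(t^q\phi^2)'$ and $(t^{q-\nu/2}\phi^2)'$ over $[0,1]$ gives
\[
\phi(1)^2\le G_0+2\sqrt{G_0G_1},\qquad\frac\nu2\int_0^1t^{q-1-\nu/2}\phi^2\ud t\le G_0+4\sqrt{G_0G_1}.
\]
Since $|\log t|\le\frac2\nu t^{-\nu/2}$, for every $\varepsilon'>0$ we obtain
\[
\phi(1)^2+\int_0^1|\log t|\,t^{q-1}\phi^2\ud t\le\varepsilon'G_1+C_{\varepsilon'}G_0 .
\]
Apply this with $t=ly_1$, for fixed $x$ and $y'$. On $\mathcal S$, the weight is comparable to $t^{q-1}$ times a function of $(x,y')$, with constants independent of $C_0$. Moreover, $t^q(\partial_tv)^2\ud t=y_1t^{q-1}(\partial_1v)^2\ud y_1$, and $a(v)\ge c\int y_1(\partial_1v)^2\omega\ud\bx$ because $|\rho|<1$. For small $\varepsilon'$, the two terms are therefore bounded by
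\[
\tfrac14a(v)+C'\int_{\mathcal S}(C_1+y_3)\,v^2\omega\ud\bx,
\]
with $C'$ independent of $C_0$. If $m\le2$, then $y_3=0$ and any $C_0$ will do. If $m\ge3$, we take $C_0=C'/(\nu'|B_{23}|)$, so that $P_3$ absorbs $C'y_3$. In both cases $-2\ip{Fv,v}\le\frac14a(v)+C\|v\|^2$. This extends to $\cW$ by density.

\emph{Step 2: regular solutions.} Let $\xi\in\R$, $\eta\in\R^m$ and $\zeta=i\xi-\mu_0/2$. The function $\exp(\zeta x+\phi(t)+\Psi(t)\cdot y)$ solves \eqref{eq:PDE} if
\[
\Psi'=-B\Psi+e_1\big((\zeta,\Psi_1)\Sigma(\zeta,\Psi_1)^{\mathsf T}-\tfrac12\zeta\big),\qquad\phi'=r\zeta+\tfrac12\nu\sigma^2\Psi_1-r .
\]
We take $\Psi(0)=i\eta$ and $\phi(0)=0$, and claim that $\re\Psi<\mu/4$ in each component. Consider a first time at which $\re\Psi_j=\mu_j/4$ for some $j$. The signs of the entries of $B$ give $-(B\re\Psi)_j\le-(B\mu)_j/4=-\varepsilon/4$. For $j=1$, the real part of the remaining term is at most its value at $(\re\zeta,\re\Psi_1)$, which is $O(\varepsilon^2)$. Thus $\re\Psi_j'<0$ for small $\varepsilon$, a contradiction.

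The only cubic term in $(|\Psi|^2)'$ is $\sigma^2|\Psi_1|^2\re\Psi_1$. Hence $(|\Psi|^2)'\le C_\xi(1+|\Psi|^2)$, and $\Psi$ exists on $[0,T]$. For $\chi\in C_c^\infty(\R)$, set
\[
u(t,x,y)=\int\chi(\xi)\exp\big(\zeta x+\phi(t)+\Psi(t)\cdot y\big)\ud\xi .
\]
This is a smooth solution of \eqref{eq:PDE}. By Plancherel's identity, the norm of each of its derivatives in $L^2(\ue^{\mu_0x}\ud x)$ is at most a polynomial in $y$ times $\ue^{\mu\cdot y/4}$. Cutting off shows that its real and imaginary parts lie in $C^1([0,T];\cW)$. They satisfy the weak formulation because $y_1\omega\to0$ as $y_1\to0$.

The initial values are the functions $\ue^{-\mu_0x/2}f(x)\ue^{i\eta\cdot y}$ with $\hat f\in C_c^\infty$. They span a dense subspace of the complexification of $\cH$, since $\omega$ is $\ue^{\mu_0x}$ times an integrable function of $y$. This proves (REG).

\emph{Step 3: the price.} Let $H=\ue^{-\mu_0x+\mu\cdot y/2}$. For small $\varepsilon$, the generator $\mathcal G$ of \eqref{eq:SDE} satisfies
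\[
\mathcal GH\le\big(C-\tfrac\varepsilon2|y|_1+O(\varepsilon^2)y_1\big)H\le CH .
\]
Hence $\E[H(X,Y)]$ is bounded over all stopping times up to $T$. The solutions of Step 2 satisfy $|u|^2\le CH$. The local martingale $t'\mapsto\ue^{-rt'}u(t-t',X_{t'},Y_{t'})$ is therefore a martingale, and $u(t,x,y)=\ue^{-rt}\E_{x,y}[u(0,X_t,Y_t)]$.

For the put, $\ue^{\mu_0x/2}u_0$ belongs to $H^1(\R)$. It is thus a limit, both in $L^2(\R)$ and uniformly, of functions $f$ with $\hat f\in C_c^\infty$. The corresponding solutions, with $\eta=0$, converge in $\cH$ to the solution with initial value $u_0$. They converge pointwise to the price, because $\E[\ue^{-\mu_0X_t/2}]<\infty$. The two limits coincide.
\end{proof}

\end{document}
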